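# On the Quadratic Limit of Adaptivity in Quantum Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Which quantum testing problems can be made much easier by adaptive measurements? We show that a large gain requires both hypotheses to be composite. If an adaptive single-copy strategy distinguishes a known $d$-dimensional state from an arbitrary set of states with $N$ copies, then one fixed measurement, repeated $\mathcal O(N^2\log d)$ times, does so too. This holds under any restriction on the available measurements, and it is optimal up to a factor $\log(N\log d)$. For two hypotheses of $m$ states each, the largest possible gain is a factor $\tilde\Theta(m)$, which gives the sharp form of a separation conjectured by Fawzi, Flammarion, Garivier and Oufkir.

## 1 Introduction

A tester without quantum memory measures the copies of an unknown state one at a time, and may choose each measurement in light of the earlier outcomes. The value of this freedom varies greatly between problems. It does not improve the order of the copy complexity for mixedness or purity testing (Chen et al., 2021; 2022). Fawzi et al. (2023) found a hypothesis selection problem where it saves a factor close to the dimension. For an estimation problem, Goldar et al. (2026) showed that it can reduce the cost from exponential to logarithmic in the number of qubits.

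The hard instances behind the negative results share a feature: one hypothesis is a single known state. Such *many-versus-one* problems include state certification, and they underlie most lower bounds for single-copy measurements. Adaptivity has so far been handled by arguments specific to the alternative hypothesis. This raises a question: does a simple null hypothesis, by itself, limit what adaptivity can achieve? We prove that it does, and we determine the limit.

| $H_0$ | $H_1$ | Always sufficient | Necessary for some problem |
|---|---|---|---|
| one state | arbitrary | $\mathcal O(N^2\log d)$ (Thm. 3.1) | $\Omega\left(\frac{N^2\log d}{\log(N\log d)}\right)$ (Thm. 4.1) |
| $m$ states | $m$ states | $\mathcal O(mN\log^2 m)$ (Cor. 5.1) | $\Omega(mN)$ (Prop. 5.2) |

Table 1: Non-adaptive copy complexity of problems that can be solved adaptively with $\mathcal O(N)$ copies. The first lower bound is for $\log d$ at least a constant times $\log^2N$.

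**Contributions** Our main result turns any adaptive tester for a simple null hypothesis into a non-adaptive one. The new measurement is easy to describe: simulate the adaptive tester on the null state, stop at a random time, and apply its next measurement to a real copy. We assume nothing about the null state, the alternative, the number of rounds or the allowed measurements. In particular, every many-versus-one lower bound that is superpolynomial in the number of qubits transfers from non-adaptive to adaptive strategies.

We then construct a problem, with the maximally mixed state as null hypothesis, for which the quadratic loss is unavoidable. Finally, we allow $m$ states in the null hypothesis. Fawzi et al. (2023) conjectured a separation polynomial in $m$ for testing $m$ states against $m$ others. We show that the largest such separation is linear in $m$, up to logarithms. Table 1 collects the bounds.

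**Related work** Seyfried et al. (2026) show that, for testing in fidelity, adaptivity helps to compare two unknown states but not to certify a known one. Polynomial advantages are also known for moment estimation (Liu, 2026) and for stabilizer learning (Bittel et al., 2026). The latter work asks for structural conditions under which adaptivity helps. The problem of Goldar et al. (2026) has exponentially many values of a nuisance parameter. Cor. 5.1 shows that an exponential separation in testing needs exponentially large hypotheses. Gupta et al. (2025) obtain an exponential advantage in certification from adaptivity between the qubits of *one* copy. That is a different resource from the adaptivity between copies studied here.

In classical testing under information constraints, sequential interaction saves only a constant factor when both hypotheses are simple (Kazemi et al., 2025). Against a composite alternative it can save a polynomial factor (Acharya et al., 2020). Treating the alternatives one at a time loses a factor $\log|H_1|$ in a union bound, and for quantum states this can be of order $d^2$ even after discretization. Our bound depends only logarithmically on $d$.

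Our use of the chain rule for mutual information comes from the de Finetti theorems of Brandão & Harrow (2013). Combined with a standard hybrid argument, it would give $N^3\log d$. The optimal exponent requires a new inequality, Lemma 3.3. Our lower bound combines information locking (Hayden et al., 2004; Fawzi et al., 2013) with leftover hashing (Impagliazzo et al., 1989).

## 2 Preliminaries

States act on $\mathbb C^d$ with $d\ge2$, and logarithms are natural. POVMs have finitely many outcomes. We write $\rho(\mathcal M)$ for the outcome distribution of the POVM $\mathcal M$ on $\rho$, and we identify distributions with diagonal states.

**Definition 2.1** (Strategies). A strategy with $N$ copies draws a random seed $y_0$. At step $t\in[N]$, it measures a fresh copy with a POVM $\mathcal M^h=\{M^h_y\}_y$ determined by the history $h=(y_0,\dots,y_{t-1})$, and records the outcome $y_t$. It then answers $0$ or $1$. It is *non-adaptive* if its POVMs depend only on $t$ and $y_0$.

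The probability of answering $1$ is $\operatorname{tr}(E\rho^{\otimes N})$, where $E$ is an average over the seed. By Carathéodory's theorem, we may assume that the seed takes finitely many values. By adding zero operators, we may also give all the POVMs the same outcome set.

**Definition 2.2** (Testing). A strategy is *$\delta$-correct* for two sets of states $(H_0,H_1)$ if it answers $i$ with probability at least $1-\delta$ on every $\rho\in H_i$. It *solves* the problem if it is $1/3$-correct.

The fidelity and the squared Bures distance are
$$F(a,b)=\operatorname{tr}\big|\sqrt a\sqrt b\big|,\qquad \beta(a,b)=2-2F(a,b).$$
We use the following standard facts (see Watrous, 2018).

- **(F1)** $\sqrt\beta$ is a metric that does not increase under channels. It equals the least distance between purifications (Uhlmann's theorem).
- **(F2)** $\beta(\bigoplus_t p_ta_t,\bigoplus_tp_tb_t)=\sum_tp_t\beta(a_t,b_t)$ for every distribution $p$.
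- **(F3)** $\beta(a,b)\le D(a\|b)$, where $D$ is the relative entropy. For distributions, $\mathrm{TV}^2\le\beta$.
- **(F4)** $2F(a,b)=\inf_{A\succ0}\{\operatorname{tr}(aA^{-1})+\operatorname{tr}(bA)\}$ (Alberti's formula).

## 3 One fixed measurement suffices for a simple null hypothesis

Fix a state $\sigma$, a nonempty set of states $H_1$, and a strategy $\mathcal A$ that solves $(\{\sigma\},H_1)$ with $N$ copies. Let $P^t_\rho$ be the law of $(y_0,\dots,y_t)$ when $\mathcal A$ is run on $\rho$.

---

**Algorithm 1** The measurement $\mathcal M^\star$.

**Input:** One copy of $\rho$, and descriptions of $\sigma$ and $\mathcal A$.

1. Draw $t\in[N]$ uniformly.
2. Draw a history $h\sim P_\sigma^{t-1}$. This uses no copy of $\rho$.
3. Measure $\rho$ with $\mathcal M^h$, obtaining $y$.

**return** $(t,h,y)$.

---

Thus $\mathcal M^\star$ is the POVM with elements $\frac1NP_\sigma^{t-1}(h)M^h_y$.

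**Theorem 3.1.** *Let $\chi=\min\{2N\log d,\ \log|H_1|\}$ and $0<\delta\le1/3$. There is a $\delta$-correct strategy for $(\{\sigma\},H_1)$ that measures every copy with $\mathcal M^\star$ and uses*
$$\mathcal O\big(N(1+\chi)\log(1/\delta)\big)$$
*copies. In particular, $\mathcal O(N^2\log d)$ non-adaptive measurements solve the problem.*

### 3.1 Each outcome detects the alternative or learns about it

Let $\pi$ be a finitely supported prior on $H_1$, with mean $\bar\rho_\pi$. Draw $\rho\sim\pi$. Let $Z$ be the outcome of $\mathcal M^\star$ on one copy of $\rho$, and let $W$ consist of $2N$ further copies. The system $W$ appears only in the analysis. We write $I_\pi(Z:W)$ for the quantum mutual information.

**Proposition 3.2.** *With $\gamma=1/24000$, every such prior satisfies*
$$\beta\big(\bar\rho_\pi(\mathcal M^\star),\sigma(\mathcal M^\star)\big)+I_\pi(Z:W)\ \ge\ \frac\gamma N .$$

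To deduce the theorem, we apply this inequality to the successive posteriors. The information terms sum to at most $\chi$ in expectation. After $\mathcal O(N(1+\chi))$ measurements, the first terms must therefore have accumulated enough evidence against $\sigma$.

To prove the proposition, we replace the outcomes of $\mathcal A$, one after another, by outcomes drawn under $\sigma$. If both terms are small, each replacement is hard to notice, even for an observer holding all the unmeasured copies. Adding $N$ errors by the triangle inequality would only give a lower bound of order $1/N^2$. We use instead the divergence
$$G(a,b)=\beta\Big(a,\frac{a+b}2\Big).$$
It does not increase under channels. Since $(a+b)/2\succcurlyeq a/2$, it satisfies $0\le G\le 2-\sqrt2<1$.

**Lemma 3.3.** *Let $a,b,b'$ be states of a finite-dimensional bipartite system $KY$ such that $b_K=b'_K$. Set $e=\beta(b,b')$ and $g=G(a,b)-G(a_K,b_K)\ge0$. Then*
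$$G(a,b)\le G(a,b')+2\sqrt{eg}+e .$$

The factor $\sqrt g$ is what improves on the triangle inequality. When $Y$ is the latest outcome, the increments $g$ telescope over time, so they are $\mathcal O(1/N)$ on average. The proofs of these three statements are in App. A.

### 3.2 Consequences

Alg. 1 performs only measurements that $\mathcal A$ can perform. The theorem therefore holds within any restricted class, such as Pauli, Clifford or shallow-circuit measurements. For diagonal states, it compares sequentially interactive and public-coin protocols under arbitrary local information constraints. Applied to $\rho^{\otimes b}$, it covers joint measurements on blocks of $b$ copies, again with $\mathcal O(n^2\log d)$ copies in place of $n$.

Sequential strategies are covered as well, with $N$ the expected stopping time *under $\sigma$ alone*. Stop such a strategy after $\lceil 10N\rceil$ steps, and answer $1$ if it has not finished. The probability of answering $1$ is then at most $13/30$ on $\sigma$ and at least $2/3$ on $H_1$. A constant number of repetitions solves the problem.

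There is also an average-case form. The *advantage* of a strategy for an ensemble $\pi$ is its probability of answering $1$ on $\rho\sim\pi$, minus that on $\sigma$.

**Corollary 3.4.** *If an adaptive strategy has advantage $\varepsilon>0$ with $N$ copies, then a non-adaptive strategy has advantage at least $\varepsilon/4$ with $\mathcal O(N^2\varepsilon^{-4}\log(2/\varepsilon)\log d)$ copies.*

*Proof.* Let $H_1$ be the set of states whose individual advantage is at least $\varepsilon/2$. Then $\pi(H_1)\ge\varepsilon/2$, and $\mathcal O(\varepsilon^{-2})$ repetitions solve $(\{\sigma\},H_1)$. Theorem 3.1 with $\delta=\varepsilon/8$ gives advantage at least $(1-\delta)\varepsilon/2-\delta\ge\varepsilon/4$. ∎

## 4 Provable quadratic separation for a simple null hypothesis

In this section we show that Theorem 3.1 is nearly optimal in both $N$ and $d$.

**Theorem 4.1.** *There is a constant $C$ such that, for all integers $N\ge2$ and $q\ge C\log^2N$, there is a problem $(\{\mathbb I/d\},H_1)$ with $\log d=\Theta(q)$ and the following properties. An adaptive strategy solves it with $9N$ copies in two rounds. Every non-adaptive strategy solving it uses*
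$$\Omega\left(\frac{N^2q}{\log(Nq)}\right)$$
*copies.*

Taking $q=\Theta(\log^2N)$ excludes every bound of the form $N^{2-c}\operatorname{polylog}(d)$ with $c>0$. Taking $N=2$ shows that the factor $\log d$ is needed, up to $\log\log d$.

We use the following form of information locking. It is proved in App. D for completeness.

**Lemma 4.2.** *There is a constant $C_1\ge1$ with the following property. Let $\varepsilon\in(0,1)$, and let $d_0>r\ge\varepsilon^{-2}$ and $L\ge C_1d_0/\varepsilon^2$ be integers. There are states $\tau_1,\dots,\tau_L$ of rank $r$ on $\mathbb C^{d_0}$ such that every POVM $\mathcal M$ satisfies*
$$\frac1L\sum_z\mathrm{TV}\big(\tau_z(\mathcal M),(\mathbb I/d_0)(\mathcal M)\big)\le2\varepsilon .$$

Choose the parameters
$$n=\lfloor q/4\rfloor,\qquad \varepsilon=\frac1{100N^2n},\qquad r=\varepsilon^{-2},\qquad d_0=\Big\lfloor\frac{\varepsilon^22^n}{C_1}\Big\rfloor,$$
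$$\ell=\Big\lceil\log_2\frac{200C_1}{\varepsilon^4}\Big\rceil,\qquad w=\Big\lfloor\frac n{2\ell}\Big\rfloor .$$
We have $\ell=\Theta(\log(Nn))$ and $\log N\cdot\log(Nn)=\mathcal O(n/\sqrt C)$. For $C$ large enough, it follows that
$$w\ge\log_2(20N),\qquad w=\Theta\Big(\frac q{\log(Nq)}\Big),\qquad 2^{n-\ell}r\le\frac{d_0}{100}.\tag{1}$$
For the last inequality, $n\ge2\ell$ gives $\varepsilon^22^n/C_1\ge1$, hence $d_0\ge\varepsilon^22^n/(2C_1)$.

Apply Lemma 4.2 with $L=2^n$, and index the states by $z\in\mathbb F_{2^n}$. For $\alpha\in\mathbb F_{2^n}$, let $\varphi_\alpha(z)$ be the first $\ell$ coordinates of $\alpha z$ in a fixed $\mathbb F_2$-basis. A *key* is a pair $(\alpha,v)\in\mathbb F_{2^n}\times\mathbb F_2^\ell$. Let $u$ be the uniform law on keys, and let $\kappa_z$ be the law of $(\alpha,\varphi_\alpha(z))$ for uniform $\alpha$.

**Definition 4.3** (Problem $(Q)$). The null state is $\mathbb I/d$, where $d=N^22^{n+\ell}d_0\in[2^n,2^{3n}]$. The alternative consists of the states
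$$\rho_{\mathbf z}=\frac1{N^2}\sum_{i=1}^N|i\rangle\langle i|\otimes\Big(|1\rangle\langle1|\otimes\kappa_{z_i}\otimes\frac{\mathbb I}{d_0}+\sum_{f=2}^N|f\rangle\langle f|\otimes u\otimes\tau_{z_i}\Big),$$
for $\mathbf z=(z_1,\dots,z_N)\in\mathbb F_{2^n}^N$. We call the four registers the index, the flag, the key and the payload. The first three are classical.

### 4.1 Upper bound

In the first round, read the classical registers of $3N$ copies. Keep the index $i$ and the key $(\alpha,v)$ of the first copy with flag $1$. Answer $0$ if there is no such copy or if $\alpha=0$.

Otherwise, let $S$ be the projector onto the span of the supports of the $2^{n-\ell}$ states $\tau_z$ with $\varphi_\alpha(z)=v$. By (1), $\operatorname{tr}S\le d_0/100$. In the second round, take $6N$ copies, read their classical registers, and measure their payloads with $\{S,\mathbb I-S\}$. Answer $1$ exactly when there is a copy with index $i$ and flag different from $1$, and the first such copy gives the outcome $S$.

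On $\mathbb I/d$, the error probability is at most $1/100$. On $\rho_{\mathbf z}$, we have $\operatorname{tr}(S\tau_{z_i})=1$, so the error probability is at most
$$(1-1/N)^{3N}+2^{-n}+\big(1-1/(2N)\big)^{6N}\le2e^{-3}+2^{-n}<1/3 .$$

### 4.2 Lower bound

**Proposition 4.4.** *Every non-adaptive strategy solving $(Q)$ uses more than $N^2w/6$ copies.*

Together with (1) and Sec. 4.1, this proves Theorem 4.1. Locking makes the payload useless when its measurement is chosen without a key. The keys alone look uniform until about $w$ of them concern the same secret $z_i$, and a given secret produces a key only once in $N^2$ copies. The proof is in App. B.

## 5 The separation for composite hypotheses is linear in their size

Theorem 3.1 also limits adaptivity whenever one of the two hypotheses is small.

**Corollary 5.1.** *Suppose that $|H_0|=m\ge2$ and that $(H_0,H_1)$ can be solved adaptively with $N$ copies. Then it can be solved non-adaptively with $\mathcal O(m\log m\cdot N^2\log d)$ copies. If also $|H_1|\le m$, then $\mathcal O(mN\log^2m)$ copies suffice.*

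*Proof.* For each $\sigma\in H_0$, run the test of Theorem 3.1 for $(\{\sigma\},H_1)$ with $\delta=1/(3m)$. Answer $0$ if at least one test does. A union bound gives correctness. ∎

The factor $m$ is necessary.

**Proposition 5.2.** *For all $m\ge2$ and $N\ge1$, there are two sets of $m$ states in dimension $3m$ that can be distinguished adaptively with $\mathcal O(N)$ copies, while every non-adaptive strategy needs at least $2mN/9$.*

As in Fawzi et al. (2023) and Goldar et al. (2026), the tester first learns a label and then uses it to choose a measurement. The linear bound comes from a family of $m$ observables whose squared expectations sum to at most $1$ in every state. The proof is in App. C.

## 6 Conclusion

For a simple null hypothesis, the worst-case cost of removing adaptivity is $N^2\log d$ copies, up to a factor $\log(N\log d)$. A cost superpolynomial in $N$ and $\log d$ requires superpolynomially many states in both hypotheses. Our decision rule comes from a minimax argument, and we make no claim about its running time. It remains open whether the factor $\log(N\log d)$ can be removed, and whether the factors $m$ and $N^2\log d$ in Cor. 5.1 are needed simultaneously.

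## A Analysis of Alg. 1

### A.1 Proof of Lemma 3.3

Mixing $a,b,b'$ with the same small multiple of the maximally mixed state preserves $b_K=b'_K$. By continuity, we may therefore assume that all three states are positive definite.

Put $c=(a+b)/2$ and
$$A=c^{-1/2}\big(c^{1/2}ac^{1/2}\big)^{1/2}c^{-1/2}.$$
Then $A\succ0$, $AcA=a$, and $\operatorname{tr}(aA^{-1})=\operatorname{tr}(cA)=F(a,c)$. Evaluating $AcA\preccurlyeq2c$ on a top eigenvector of $A$ gives $A\preccurlyeq\sqrt2\,\mathbb I$.

Define $A_0$ in the same way from $a_K$ and $c_K$, and put $B=A_0\otimes\mathbb I_Y$. Then $0\prec B\preccurlyeq\sqrt2\,\mathbb I$, and
$$G(a,b)=2-\operatorname{tr}(aA^{-1})-\operatorname{tr}(cA),\qquad G(a_K,b_K)=2-\operatorname{tr}(aB^{-1})-\operatorname{tr}(cB).$$
Let $X=A-B$, so that $\|X\|\le\sqrt2$ in operator norm. Subtracting the two identities and using $a=AcA$,
$$g=\operatorname{tr}\big(c\,(AB^{-1}A-2A+B)\big)=\operatorname{tr}\big(c\,XB^{-1}X\big)\ge\frac{\operatorname{tr}(bX^2)}{2\sqrt2}.\tag{2}$$
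The last step uses $B^{-1}\succcurlyeq\mathbb I/\sqrt2$ and $c\succcurlyeq b/2$.

Now use $A$ as a candidate in (F4) for the pair $(a,(a+b')/2)$. This gives
$$G(a,b')\ge G(a,b)-\tfrac12\operatorname{tr}\big((b'-b)A\big)=G(a,b)-\tfrac12\operatorname{tr}\big((b'-b)X\big),\tag{3}$$
where the equality holds because $b_K=b'_K$.

By (F1), $b$ and $b'$ have purifications $|v\rangle$ and $|v\rangle+|\xi\rangle$ with $\|\xi\|^2=e$. Hence
$$\operatorname{tr}\big((b'-b)X\big)=2\operatorname{Re}\langle\xi|X|v\rangle+\langle\xi|X|\xi\rangle\le2\sqrt{e\operatorname{tr}(bX^2)}+\sqrt2\,e .$$
With (2) and (3), we obtain $G(a,b)-G(a,b')\le2^{3/4}\sqrt{eg}+e/\sqrt2$, which implies the claim. ∎

### A.2 Proof of Proposition 3.2

Write $\Phi_s=\mathbb E_\pi\rho^{\otimes s}$. For $0\le t\le N$ and $s\ge0$, define
$$a_{t,s}=\mathbb E_\pi\big[P^t_\rho\otimes\rho^{\otimes s}\big],\qquad b_{t,s}=P^t_\sigma\otimes\Phi_s,\qquad V(t,s)=G(a_{t,s},b_{t,s}).$$
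The seed is independent of $\rho$, so $V(0,s)=0$. By data processing, $V$ is nondecreasing in each argument. For $t\ge1$, put $g_{t,s}=V(t,s)-V(t-1,s)\ge0$. Then, for every $s$,
$$\sum_{t=1}^Ng_{t,s}=V(N,s)\le1.\tag{4}$$

**One replacement.** Let $\mathcal N_t$ be the channel that reads a history $h=(y_0,\dots,y_{t-1})$, measures one of the remaining copies with $\mathcal M^h$, and appends the outcome to $h$. It maps $a_{t-1,s+1}$ to $a_{t,s}$. It maps $b_{t-1,s+1}$ to
$$b'_{t,s}=\mathbb E_\pi\Big[\sum_{h,y}P_\sigma^{t-1}(h)\operatorname{tr}(\rho M^h_y)\,|h,y\rangle\langle h,y|\otimes\rho^{\otimes s}\Big].$$
Thus $G(a_{t,s},b'_{t,s})\le V(t-1,s+1)$.

Tracing out $y_t$ sends both $b_{t,s}$ and $b'_{t,s}$ to $b_{t-1,s}$, and sends $a_{t,s}$ to $a_{t-1,s}$. Let $e_t=\beta(b_{t,2N},b'_{t,2N})$. For $s\le2N$, data processing gives $\beta(b_{t,s},b'_{t,s})\le e_t$. Lemma 3.3, with $Y$ the register holding $y_t$, therefore yields
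$$V(t,s)\le V(t-1,s+1)+2\sqrt{e_t\,g_{t,s}}+e_t\qquad(s\le2N).\tag{5}$$

**Summing the replacements.** Let $E=\sum_te_t$. For $0\le j<N$, iterate (5) from $(N,j)$ to $(0,j+N)$ and apply the Cauchy–Schwarz inequality:
$$V(N,0)\le V(N,j)\le2\Big(E\sum_{t=1}^Ng_{t,\,j+N-t}\Big)^{1/2}+E .$$
As $j$ and $t$ vary, the pairs $(t,j+N-t)$ are distinct, and their second coordinates lie in $\{0,\dots,2N-2\}$. By (4), the sum of $g$ over all these pairs is at most $2N$. Some $j$ therefore has $\sum_tg_{t,j+N-t}\le2$, and
$$V(N,0)\le3\sqrt E+E .$$

Since $\mathcal A$ solves the problem and $\pi$ is supported on $H_1$, we have $\mathrm{TV}(a_{N,0},b_{N,0})\ge1/3$. The distance from $a_{N,0}$ to the midpoint is thus at least $1/6$, and (F3) gives $V(N,0)\ge1/36$. It follows that $E\ge1/12000$.

**Returning to $\mathcal M^\star$.** The joint state of $(Z,W)$ is $\omega=\frac1N\bigoplus_tb'_{t,2N}$. Likewise, $\sigma(\mathcal M^\star)\otimes\Phi_{2N}=\frac1N\bigoplus_tb_{t,2N}$. The product of the marginals of $\omega$ is $\bar\rho_\pi(\mathcal M^\star)\otimes\Phi_{2N}$. By (F2), the triangle inequality through this product, and (F3),
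$$\frac EN=\beta\big(\omega,\ \sigma(\mathcal M^\star)\otimes\Phi_{2N}\big)\le2I_\pi(Z:W)+2\beta\big(\bar\rho_\pi(\mathcal M^\star),\sigma(\mathcal M^\star)\big).$$
This proves the proposition. ∎

### A.3 Proof of Theorem 3.1

Let $k=\lceil N(10\chi+5)/\gamma\rceil$, and fix a finitely supported prior $\pi$ on $H_1$. Draw $\rho\sim\pi$ and measure $k$ copies with $\mathcal M^\star$. Let $P$ be the law of the outcomes $Z_1,\dots,Z_k$, and put $R=\sigma(\mathcal M^\star)^{\otimes k}$.

Let $\pi_j$ be the posterior given $Z_{<j}$, and set
$$I_j=I_{\pi_j}(Z:W),\qquad\beta_j=\beta\big(\bar\rho_{\pi_j}(\mathcal M^\star),\sigma(\mathcal M^\star)\big).$$
Each $\pi_j$ is supported on $H_1$, so Prop. 3.2 gives $I_j+\beta_j\ge\gamma/N$. Let $W$ hold $2N$ unmeasured copies, and let $\Theta$ be the classical label of $\rho$. The chain rule and data processing give
$$\mathbb E_P\sum_{j=1}^kI_j=I(Z_1,\dots,Z_k:W)\le I(\Theta:W)\le\chi .$$
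The last bound holds because $\Theta$ is classical and takes at most $|H_1|$ values, while $W$ has dimension $d^{2N}$.

By Markov's inequality, the event $\mathcal E=\{\sum_jI_j\le10\chi\}$ has $P$-probability at least $9/10$. On $\mathcal E$, we have $\sum_j\beta_j\ge5$.

Given $Z_{<j}$, the law of $Z_j$ is $\bar\rho_{\pi_j}(\mathcal M^\star)$. Hence
$$\mathbb E_P\left[\sqrt{\frac{R(Z_j)}{P(Z_j\mid Z_{<j})}}\ \middle|\ Z_{<j}\right]=1-\frac{\beta_j}2\le e^{-\beta_j/2}.$$
Since $\beta_j$ is determined by $Z_{<j}$, iterating gives $\mathbb E_P\big[\sqrt{R/P}\,\exp(\tfrac12\sum_j\beta_j)\big]\le1$. Consequently,
$$1-\mathrm{TV}(P,R)=\mathbb E_P\min\{1,R/P\}\le P(\mathcal E^c)+\mathbb E_P\big[\mathbf 1_{\mathcal E}\sqrt{R/P}\big]\le\frac1{10}+e^{-5/2}<\frac15 .$$

We have shown that $\mathrm{TV}(P,R)\ge4/5$ for every $P$ in the convex hull of $\{\rho(\mathcal M^\star)^{\otimes k}:\rho\in H_1\}$, and hence in its closure. The outcome space is finite. The minimax theorem thus provides a single $[0,1]$-valued test $T$ with $\mathbb E_PT-\mathbb E_RT\ge4/5$ for all such $P$. Answering $1$ with probability $T$ is $1/5$-correct. A majority vote over $\mathcal O(\log(1/\delta))$ repetitions is $\delta$-correct. ∎

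## B Lower bound for the problem $(Q)$

We prove Prop. 4.4. Let $k\le N^2w/6$, and draw $\mathbf z$ uniformly. Condition on the seed of the strategy, so that its POVMs $\mathcal M_1,\dots,\mathcal M_k$ are fixed. It suffices to show that the law of the outcomes, averaged over $\mathbf z$, is at total variation distance less than $1/3$ from their law under $\mathbb I/d$.

**Removing the payload.** Let $\rho'_{\mathbf z}$ be obtained from $\rho_{\mathbf z}$ by replacing every $\tau_{z_i}$ with $\mathbb I/d_0$. Both states are block diagonal with respect to $x=(i,f,\alpha,v)$. They differ only in the blocks with $f\ge2$, whose weights do not depend on $\mathbf z$.

For each $x$, a POVM $\{M_y\}$ induces the POVM $\{\langle x|M_y|x\rangle\}$ on the payload. Lemma 4.2 and convexity therefore give
$$\mathbb E_{\mathbf z}\mathrm{TV}\big(\rho_{\mathbf z}(\mathcal M_t),\rho'_{\mathbf z}(\mathcal M_t)\big)\le2\varepsilon .$$
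Given $\mathbf z$, the $k$ outcomes are independent. Replacing $\rho_{\mathbf z}$ with $\rho'_{\mathbf z}$ thus changes their averaged law by at most $2k\varepsilon\le1/50$.

**The keys look uniform.** By data processing, it remains to compare the diagonal states $\mathbb E_{\mathbf z}(\rho'_{\mathbf z})^{\otimes k}$ and $(\mathbb I/d)^{\otimes k}$. The indices and flags have the same law in both.

Let $w_i$ count the copies with index $i$ and flag $1$. It is binomial with parameters $k$ and $N^{-2}$, so
$$\mathbb P(w_i\ge w)\le\binom kwN^{-2w}\le(e/6)^w\le2^{-w}.$$
Condition on indices and flags for which every $w_i<w$. The $N$ groups of keys with flag $1$ are independent, and group $i$ has law $\mathbb E_z\kappa_z^{\otimes w_i}$. All other keys and all payloads are uniform and independent of these groups.

For $z\ne z'$, the element $\alpha(z-z')$ is uniform, so $\mathbb P_\alpha(\varphi_\alpha(z)=\varphi_\alpha(z'))=2^{-\ell}$. For $j\le w$, the chi-square divergence therefore satisfies
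$$\chi^2\big(\mathbb E_z\kappa_z^{\otimes j}\,\big\|\,u^{\otimes j}\big)=\mathbb E_{z,z'}\Big(2^\ell\,\mathbb P_\alpha\big(\varphi_\alpha(z)=\varphi_\alpha(z')\big)\Big)^j-1\le2^{\ell j-n}\le2^{-n/2}.$$
Each group is thus within $2^{-n/4}\le2^{-w}$ of uniform in total variation.

By (1), the total distance is at most $1/50+2N2^{-w}\le1/50+1/10<1/3$. ∎

## C Separation for composite hypotheses

We prove Prop. 5.2.

**Construction.** There are matrices $A_1,\dots,A_m\in\{\pm1\}^{m\times m}$ such that $\|\sum_xc_xA_x\|\le10\sqrt m$ for every unit vector $c\in\mathbb R^m$. To see this, choose independent uniform signs. For fixed real unit vectors $c,u,v$, Hoeffding's inequality gives
$$\mathbb P\Big(\Big|\sum_xc_x\,u^{\mathsf T}A_xv\Big|>5\sqrt m\Big)\le2e^{-25m/2}.$$
The unit sphere has a $1/6$-net of size at most $13^m$, and $2\cdot13^{3m}e^{-25m/2}<1$. Some choice of signs thus obeys the bound $5\sqrt m$ on all triples of net points. The supremum of a trilinear form is at most twice its maximum on these triples.

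On $\mathbb C^{2m}$, define
$$O_x=\frac1{10\sqrt m}\begin{pmatrix}0&A_x\\A_x^{\mathsf T}&0\end{pmatrix},\qquad\tau_x^\pm=\frac{\mathbb I\pm O_x/2}{2m}.$$
Then $\operatorname{tr}O_x=0$, $\operatorname{tr}O_x^2=m/50$, and $\|\sum_xc_xO_x\|\le1$ for every real unit vector $c$. In particular, the $\tau_x^\pm$ are states. Optimizing over $c$ gives
$$\sum_x\big(\operatorname{tr}(O_xM)\big)^2\le(\operatorname{tr}M)^2\qquad\text{for all }M\succcurlyeq0.\tag{6}$$
Let $p=1/(2N)$ and $\rho_x^\pm=(1-p)|x\rangle\langle x|\oplus p\,\tau_x^\pm$ on $\mathbb C^m\oplus\mathbb C^{2m}$. Take $H_0=\{\rho_x^-\}_x$ and $H_1=\{\rho_x^+\}_x$.

**Adaptive strategies.** A constant number of computational-basis measurements reveals $x$ with probability at least $9/10$. Each later copy is found in the second block with probability $p$. In that case we measure $\{(\mathbb I\pm O_x)/2\}$, whose $\pm1$ outcome has mean $\pm1/200$ on $\tau_x^\pm$. Thus $\mathcal O(N)$ copies determine the sign with probability at least $9/10$.

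**Non-adaptive strategies.** Let $\mathcal M$ be a POVM, and let $\{M_y\}$ be the nonzero compressions of its elements to the second block. Using joint convexity, $\mathrm{KL}\le\chi^2$ and $\tau_x^-\succcurlyeq\mathbb I/(4m)$,
$$\mathrm{KL}\big(\rho_x^+(\mathcal M)\,\|\,\rho_x^-(\mathcal M)\big)\le\frac pm\sum_y\frac{(\operatorname{tr}(O_xM_y))^2}{\operatorname{tr}M_y}.$$
By (6), the sum of the right-hand side over $x$ is at most $2p=1/N$.

For a non-adaptive strategy with $k$ copies, the divergence between the transcripts under $\rho_x^+$ and $\rho_x^-$, seed included, is therefore at most $k/(mN)$ on average over $x$. If the strategy solves the problem, Pinsker's inequality makes this divergence at least $2/9$ for every $x$. Hence $k\ge2mN/9$. ∎

## D Technical lemma

We prove Lemma 4.2 by the usual concentration and net argument for locking. Let $\tau_z=\Pi_z/r$, where the $\Pi_z$ are independent Haar-random projectors of rank $r$. Define a seminorm on Hermitian matrices by
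$$\nu(X)=\frac1L\sum_z\big|\operatorname{tr}\big(X(d_0\tau_z-\mathbb I)\big)\big| .$$

Fix a unit vector $\psi$. The variable $\langle\psi|\Pi_z|\psi\rangle$ has law $\mathrm{Beta}(r,d_0-r)$. Hence $T_z=d_0\langle\psi|\tau_z|\psi\rangle$ has moments
$$\mathbb ET_z^j=\prod_{i=0}^{j-1}\frac{1+i/r}{1+i/d_0}\le j!\,.$$
In particular, $\mathbb E|T_z-1|\le r^{-1/2}\le\varepsilon$, and $|T_z-1|$ is subexponential with an absolute constant. Bernstein's inequality gives an absolute $c>0$ such that
$$\mathbb P\big(\nu(|\psi\rangle\langle\psi|)>2\varepsilon\big)\le e^{-c\varepsilon^2L}.$$
The unit sphere of $\mathbb C^{d_0}$ has a $1/4$-net of size at most $9^{2d_0}$. For $C_1$ large enough, a union bound provides projectors with $\nu(|\phi\rangle\langle\phi|)\le2\varepsilon$ at every net point $\phi$.

Let $s$ be the maximum of $\nu$ over pure states. The spectral decomposition gives $\nu(X)\le s\operatorname{tr}|X|$. Every unit vector $\psi$ has a net point $\phi$ with $\operatorname{tr}\big||\psi\rangle\langle\psi|-|\phi\rangle\langle\phi|\big|\le1/2$. Thus $s\le2\varepsilon+s/2$, that is, $s\le4\varepsilon$.

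Finally, for any POVM $\mathcal M=\{M_y\}$,
$$\frac1L\sum_z\mathrm{TV}\big(\tau_z(\mathcal M),(\mathbb I/d_0)(\mathcal M)\big)=\frac1{2d_0}\sum_y\nu(M_y)\le\frac s{2d_0}\sum_y\operatorname{tr}M_y\le2\varepsilon .$$
∎
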